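\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\iv}{^{-1}}

\title{A PROXIMAL ITERATION AND NONLINEAR REGULARITY MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the nonlinear regularity criterion of Khanh, Kruger and Thao for a set-valued mapping $F:X\times\R_+\rightrightarrows Y$. It uses an inexact proximal iteration on a fixed closed set. The inequality defining the iteration is used twice: summing it gives convergence, and passing to the limit in it shows that the limit is a solution. No variational principle or auxiliary lemma is invoked, and the modulus need only be lower semicontinuous. The Ekeland variational principle, the induction theorem and the criteria for regularity on a set follow as corollaries.
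\end{abstract}

\noindent\textbf{Key words.} Metric regularity, proximal iteration, induction theorem, Ekeland variational principle

\smallskip
\noindent\textbf{AMS subject classifications.} 47H04, 49J53, 54E50

\section{Introduction}

A regularity estimate bounds the distance from a point to the solution set of an inclusion by a function of the residual at that point. For a mapping $F:X\rightrightarrows Y$ between metric spaces, it reads
\begin{equation}\label{mr}
d(x,F\iv(y))\le\mu(d(y,F(x))),
\end{equation}
where $\mu$ is a \emph{functional modulus}; cf.\ \cite{Iof00,Iof13}. Khanh, Kruger and Thao \cite{KKT} studied the more general model $F:X\times\R_+\rightrightarrows Y$. Here $y\in F(x,t)$ means that $x$ is a solution with tolerance $t$, and one looks for a point $z$ near $x$ with $y\in F(z,0)$.

We take their Theorem~2.12 as the main theorem of \cite{KKT}. It says that exact solutions exist, with a distance estimate, if every nearby approximate solution can be improved by a step no longer than the resulting decrease of $\mu$. All the parameter-free criteria of that article (Theorems 2.20, 3.5, 3.10, 3.15 and 4.8) are derived from it. We will see that it also implies the \emph{induction theorem} \cite[Lemma~2.1]{KKT}, which originates in \cite{Kha86} and underlies the remaining criteria. The optimality conditions in \cite[Section~5]{KKT} take regularity as a hypothesis and are not discussed here.

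The criterion implies the \emph{Ekeland variational principle} \cite{Eke74}, so quoting that principle would only move the work elsewhere. The elementary proofs of such statements known to us follow three routes.

1) \emph{Nested sets.} Each iterate is a nearly best point among the improvements of its predecessor \cite{BreBro76,DanHegMed83,Eke79}. One checks that the sets of improvements are nested, that the limit belongs to all of them, and that an improvement of the limit would therefore have been available at every step. The proof of \cite[Theorem~2.12]{KKT} is of this kind. It also uses an auxiliary mapping and the induction theorem.

2) \emph{Long orbits.} The ``long orbit or empty value'' principle \cite{IvaZla16,IvaKamZla24} avoids nestedness. Each step is an improvement longer than half of the (truncated) supremum of the available step lengths. One distinguishes finite from infinite orbits, and checks that an improvement of the limit also improves infinitely many iterates; see Lemma~2.4 and Theorems~3.2 and 3.7 in \cite{IvaKamZla24}.

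3) \emph{Halving a gap.} In their separate proof of the Ekeland principle \cite[Theorem~2.13]{KKT}, Khanh, Kruger and Thao minimize a function penalized by the distance to the current iterate, up to half of the possible gain. They treat zero gain separately, prove that the gains decrease geometrically, and apply the induction theorem.

There are also proofs by transfinite induction (see, e.g., \cite{Gig25}) and by gradient flows, when these are assumed to exist \cite{Dom26}.

Our starting point is the penalized step of route 3, which is the closest earlier argument. We perform it on one fixed set, with errors $2^{-n}$ prescribed in advance. Every competitor is then admissible at every step, and no step is required to be an improvement. This removes the moving sets of routes 1 and 2, the gap estimate of route 3, and all stopping cases.

The tools are not new. Proximal steps with summable errors go back to Rockafellar \cite{Roc76} and Auslender \cite{Aus87}, and proximal schemes with distance-like costs were studied by Attouch and Soubeyran \cite{AttSou11}. Summing the defining inequality and passing to the limit in it are standard in that literature. The slack factor $2$ used below appears, e.g., in \cite[Theorems~3.5 and 3.7]{IvaKamZla24}. Our contribution is the observation that these steps alone prove the criterion, with its localization and exact constant.

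Section~\ref{S2} contains the proof and its consequences at a fixed point. Section~\ref{S3} treats regularity on a set, and Section~\ref{S4} returns to \eqref{mr}. A few final comments are collected in Section~\ref{S5}.

Throughout, $X$ and $Y$ are metric spaces and \emph{$X$ is complete}. The open ball with centre $x$ and radius $r$ is $B(x,r)$, and $\inf\emptyset=+\infty$. For $F:X\times\R_+\rightrightarrows Y$, we write
\[
F\iv(y):=\{(u,\tau)\mid y\in F(u,\tau)\},\qquad
F_\tau\iv(y):=\{u\mid y\in F(u,\tau)\}.
\]
A mapping $\Phi:\R_+\rightrightarrows X$ is \emph{outer semicontinuous} at $\tau$ if $\tau_n\to\tau$, $u_n\to u$ and $u_n\in\Phi(\tau_n)$ imply $u\in\Phi(\tau)$; cf.\ \cite{RocWet98}.

\section{Regularity at a point}\label{S2}

\subsection{Basic estimate}

\begin{theorem}\label{main}
Let $F:X\times\R_+\rightrightarrows Y$, $t>0$ and $y\in F(x,t)$. Let $\tau\mapsto F_\tau\iv(y)$ be outer semicontinuous on $[0,t)$, and let $\mu:[0,t]\to\R_+$ be lower semicontinuous. Assume that every pair $(u,\tau)$ with $\tau>0$ in the set
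\[
K:=\{(u,\tau)\in F\iv(y)\mid \tau\le t,\;\; d(x,u)+\mu(\tau)\le\mu(t)\}
\]
admits a pair $(u',\tau')\in F\iv(y)$ with $\tau'\le t$ such that
\begin{equation}\label{desc}
\mu(\tau')<\mu(\tau)\quad\mbox{and}\quad d(u,u')\le\mu(\tau)-\mu(\tau').
\end{equation}
Then $d(x,z)\le\mu(t)$ for some $z\in F_0\iv(y)$.
\end{theorem}

\begin{proof}
The set $K$ contains $(x,t)$ and is closed. Indeed, a limit $(u,\tau)$ of its points satisfies both defining inequalities. It lies in $F\iv(y)$ by outer semicontinuity if $\tau<t$, and because $u=x$ if $\tau=t$.

Put $(x_0,t_0):=(x,t)$. For $n=1,2,\ldots$, let $(x_n,t_n)\in K$ minimize the nonnegative function $(u,\tau)\mapsto2\mu(\tau)+d(u,x_{n-1})$ on $K$ to within $2^{-n}$:
\begin{equation}\label{prox}
2\mu(t_n)+d(x_n,x_{n-1})\le2\mu(\tau)+d(u,x_{n-1})+2^{-n}
\quad\mbox{for all}\quad(u,\tau)\in K.
\end{equation}
Taking $(u,\tau)=(x_{n-1},t_{n-1})$ and summing, we get $\sum_{n\ge1}d(x_n,x_{n-1})\le2\mu(t)+1$. Hence $(x_n)$ converges to some $z$. Let $a\in[0,t]$ be the limit of a subsequence of $(t_n)$. Then $(z,a)\in K$, and passing to the lower limit in \eqref{prox} along this subsequence gives
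\begin{equation}\label{lim}
2\bigl(\mu(a)-\mu(\tau)\bigr)\le d(u,z)\quad\mbox{for all}\quad(u,\tau)\in K.
\end{equation}

Suppose $a>0$, and let $(u',\tau')$ be the pair that the assumption provides for $(z,a)$. It belongs to $K$, since $d(x,u')+\mu(\tau')\le d(x,z)+\mu(a)\le\mu(t)$. By \eqref{desc} and \eqref{lim},
\[
0<2\bigl(\mu(a)-\mu(\tau')\bigr)\le d(u',z)\le\mu(a)-\mu(\tau'),
\]
which is impossible. Thus $(z,0)\in K$, and $z$ is the required point.
\end{proof}

\begin{remark}
1. Theorem~\ref{main} contains \cite[Theorem~2.12]{KKT}. There, $\mu$ is continuous, nondecreasing and vanishes exactly at $0$. The new pair is required to satisfy $u'\ne u$ and $\mu(\tau')\le\mu(\tau)-d(u',u)$, which implies \eqref{desc}. The conclusion is $d(x,F_0\iv(y))\le\mu(t)$.

2. The theorem remains true if outer semicontinuity is tested only along sequences with $\tau_n\ne\tau$, although $K$ may then fail to be closed. If $t_{n-1}=0$, take $z:=x_{n-1}$. Otherwise \eqref{desc} gives a pair in $K$ with $2\mu(\tau')+d(u',x_{n-1})<2\mu(t_{n-1})$, so \eqref{prox} can be met with $\mu(t_n)<\mu(t_{n-1})$. The numbers $t_n$ are then distinct, and the first paragraph of the proof still yields $(z,a)\in K$.
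\end{remark}

Only the set $F\iv(y)$ enters the theorem. Any closed subset of $X\times\R_+$ can play this role (take $Y=\{y\}$), and outer semicontinuity is then automatic. Choosing an epigraph gives a known form of Takahashi's minimization theorem; cf.\ \cite{Aru15,Tak91,Wu03}.

\begin{corollary}\label{zero}
Let $g:X\to[0,+\infty]$ be lower semicontinuous and $g(x)<\infty$. Assume that every $u$ with $0<g(u)\le g(x)-d(x,u)$ admits a point $u'\ne u$ with $g(u')\le g(u)-d(u,u')$. Then $g$ has a zero $z$ with $d(x,z)\le g(x)$.
\end{corollary}

\begin{proof}
Suppose there is no such zero. Put $t:=g(x)>0$, $\mu(\tau):=\tau$ and $F\iv(y):=\{(u,\tau)\mid g(u)\le\tau\}$. If $(u,\tau)\in K$, then $d(x,u)\le t$, so $0<g(u)\le\tau\le g(x)-d(x,u)$. The pair $(u',g(u'))$ therefore satisfies \eqref{desc}. Theorem~\ref{main} now produces the excluded zero.
\end{proof}

\subsection{Ekeland variational principle and induction theorem}

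Neither statement was used above, and both follow from Theorem~\ref{main}.

\begin{corollary}[Ekeland variational principle]\label{EVP}
Let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, $f(x)<\infty$ and $c>0$. Then some $z\in X$ satisfies
\[
f(z)+c\,d(x,z)\le f(x)\quad\mbox{and}\quad f(u)+c\,d(u,z)>f(z)\;\mbox{ for all }u\ne z.
\]
\end{corollary}

\begin{proof}
The function $g:=1+(f-\inf f)/c$ has no zeros. Hence the assumption of Corollary~\ref{zero} fails at some point $z$, and this is the assertion.
\end{proof}

The choice $c=\varepsilon/\lambda$ gives \cite[Theorem~2.13]{KKT}.

\begin{corollary}[Induction theorem]\label{ind}
Let $\Phi:\R_+\rightrightarrows X$ be outer semicontinuous at $0$. Let $a_n,b_n>0$ $(n\ge0)$ satisfy $a_n\to0$ and $\sum_nb_n<\infty$, and let $x\in\Phi(a_0)$. Put $U_0:=\{x\}$ and $U_n:=B(x,\sum_{i<n}b_i)$ for $n\ge1$. If
\[
d(u,\Phi(a_{n+1}))<b_n\quad\mbox{for all }n\ge0\mbox{ and }u\in\Phi(a_n)\cap U_n,
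\]
then $d(x,\Phi(0))<\sum_nb_n$.
\end{corollary}

\begin{proof}
Put $r_n:=\sum_{i\ge n}b_i$ and pick $x_1\in\Phi(a_1)$ with $d(x,x_1)<b_0$. For $n\ge1$, the set $A_n:=\{u\in\Phi(a_n)\mid d(x_1,u)\le r_1-r_n\}$ lies in $U_n$. By the assumption and the triangle inequality, $d(u,A_{n+1})<b_n$ on $A_n$. Hence
\[
d(u,A_{n+1})<2(r_n-r_{n+1})\quad\mbox{for all}\quad u\in\overline{A_n}.
\]
Let $G$ be the closure of $\bigcup_{n\ge1}A_n\times\{r_n\}$. Each of its points with positive second coordinate lies in some $\overline{A_n}\times\{r_n\}$. So Theorem~\ref{main} applies with $F\iv(y):=G$, $\mu(\tau):=2\tau$ and initial pair $(x_1,r_1)$, and gives a pair $(z,0)\in G$. Thus $z=\lim u_k$ with $u_k\in A_{n_k}$ and $n_k\to\infty$. It follows that $z\in\Phi(0)$ and $d(x,z)\le d(x,x_1)+r_1<r_0$.
\end{proof}

\begin{remark}
Corollary~\ref{ind} shows that the order of deduction in \cite{KKT} can be reversed. We do not claim to shorten the direct proof of the induction theorem, which is a single Cauchy sequence argument.
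\end{remark}

\section{Regularity on a set}\label{S3}

In this section and the next, $W\subset X\times Y$, and $\mu:[0,+\infty]\to[0,+\infty]$ is continuous, nondecreasing and vanishes exactly at $0$. For $F:X\times\R_+\rightrightarrows Y$, the residual is measured in \cite{KKT} by
\[
\delta(y,F,x):=\inf\{t>0\mid y\in F(x,t)\}.
\]
The next statement is \cite[Theorem~3.5]{KKT}.

\begin{theorem}\label{set}
Assume that, for each $(x,y)\in W$, the set $F\iv(y)$ is closed, and every $u$ with $\delta(y,F,u)>0$ and $\mu(\delta(y,F,u))+d(x,u)\le\mu(\delta(y,F,x))$ admits a point $u'\ne u$ with
\[
\mu(\delta(y,F,u'))\le\mu(\delta(y,F,u))-d(u,u').
\]
Then $d(x,F_0\iv(y))\le\mu(\delta(y,F,x))$ for all $(x,y)\in W$.
\end{theorem}

\begin{proof}
Fix $(x,y)\in W$. We may assume that $x\notin F_0\iv(y)$ and $\mu(\delta(y,F,x))<\infty$. As $F\iv(y)$ is closed, the function $h(u):=\inf\{t\ge0\mid y\in F(u,t)\}$ is lower semicontinuous and vanishes exactly on $F_0\iv(y)$. Elsewhere it equals $\delta(y,F,u)$. So $g:=\mu\circ h$ is lower semicontinuous and has the same zeros. Moreover, $g\le\mu(\delta(y,F,\cdot))$, with equality where $g>0$. Apply Corollary~\ref{zero}.
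\end{proof}

When $W$ is a product of neighbourhoods, this is the local criterion \cite[Theorem~3.15]{KKT}.

\section{Conventional setting}\label{S4}

For a mapping $F:X\rightrightarrows Y$, Corollary~\ref{zero} can be applied directly.

\begin{theorem}\label{conv}
Let $F$ have closed values. Assume that, for each $(x,y)\in W$, the function $d(y,F(\cdot))$ is lower semicontinuous, and every $u\notin F\iv(y)$ with $\mu(d(y,F(u)))+d(x,u)\le\mu(d(y,F(x)))$ admits a point $u'\ne u$ with
\[
\mu(d(y,F(u')))\le\mu(d(y,F(u)))-d(u,u').
\]
Then \eqref{mr} holds for all $(x,y)\in W$.
\end{theorem}

\begin{proof}
The function $g:=\mu(d(y,F(\cdot)))$ is lower semicontinuous, and its zero set is $F\iv(y)$. If $g(x)=\infty$, there is nothing to prove. Otherwise use Corollary~\ref{zero}.
\end{proof}

\begin{remark}
Upper semicontinuity of $F$ makes $d(y,F(\cdot))$ lower semicontinuous, so we recover \cite[Theorem~4.8]{KKT}. Closedness of the values is used in the proof of that theorem and has to be counted among its assumptions. For example, with $X=Y=\R$, $F\equiv(0,1)$ and $W=\{(0,0)\}$, all the other assumptions hold and \eqref{mr} fails.
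\end{remark}

\section{Concluding remarks}\label{S5}

The argument supports the view of \cite{KKT} that regularity criteria are naturally proved by iteration. Two features account for its brevity.

1) The descent assumption \eqref{desc} plays no part in constructing the sequence or in proving its convergence. It is used once, at the limit.

2) The bound $\mu(t)$ comes from membership in $K$, not from the length of the sequence. The weight $2$ and the errors $2^{-n}$ therefore cost nothing, and no parameter has to be sent to a limit at the end. Any weight greater than $1$ and any summable sequence of positive errors would do.

\end{document}
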